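# Communication Efficient PCA via Very Sparse Random Projections on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Very sparse random projections allow $p$ sensors to estimate smooth principal components with $O(p)$ total communication, provided that every two sensors share a link. In this paper, we ask what this costs when the entries of each sample must be combined along the links of a given network. For two or more components, we determine the minimax error of independent very sparse projections, up to constant factors, for every connected network and every budget. The answer depends only on how quickly the balls of the network grow. A planar grid or a binary tree still needs only $O(p)$ communication for constant accuracy. The worst network is the line, which needs $\Theta(p\log^3p)$. The optimal scheme reads at most two entries per sample, uses an optimal number of samples, and decodes in nearly linear time. We also find the cost of constant accuracy when the projections of different samples may be correlated. On the line it is $\Theta(p\log^2p)$, so independence costs exactly one logarithmic factor.

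## 1. Introduction

Principal component analysis (PCA) summarizes high-dimensional data by a few directions of large variance, the principal components (PCs). In a sensor network, each coordinate of a sample is recorded at a different place. The PCs describe how these coordinates vary together, so estimating them requires communication.

Pourkamali-Anaraki and Hughes (2014) proposed to estimate the PCs from very sparse random projections, each of which adds and subtracts a few entries of a sample. They argue that for smooth PCs, whose entries are $O(1/\sqrt p)$, it is enough to read $O(1)$ entries from each of $O(p)$ samples. In the distributed setting they assume that all sensors can reach one another directly. They leave the case of a fixed topology unanalyzed.

The two obvious adaptations to a fixed topology both have drawbacks. One can keep choosing sensors uniformly and route their readings to each other. This multiplies the cost by the mean distance, giving $p^{3/2}$ on a planar grid and $p^2$ on a line. Alternatively, one can combine only nearby sensors. However, if a PC vanishes on a band that cuts the network in two, no number of local projections reveals the relative sign of the two sides.

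In this paper, we find the best mixture of short and long projections. The price of a network turns out to be an explicit function of the sizes of its balls. Expansion and the number of disjoint routes play no further role.

Section 2 reviews related work, and Section 3 states the model. Section 4 describes the estimator and the network quantity that governs it. Section 5 states and discusses the theorems, and Section 6 evaluates them on specific networks. All proofs are in the supplementary material after the references.

## 2. Related Work

One line of work estimates covariances from compressed or incomplete samples. It includes bias correction for sparse projections (Pourkamali-Anaraki, 2016) and optimal rates for dense projections (Azizyan et al., 2018) and for missing entries (Abdalla, 2024). Low-rank matrices can also be estimated from $O(p)$ entries (Keshavan et al., 2010; Bordenave et al., 2020). In these models, all pairs of coordinates are equally easy to observe together.

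A second line takes a graph into account. Wang et al. (2012) recover a single sparse vector from sums over connected subgraphs. Korada et al. (2011) compute an eigenvector by gossip, starting from a matrix whose rows the nodes already hold.

The work closest to ours pieces together local pairwise information. Chen et al. (2016) recover signs on graphs with locality, and Abbe et al. (2018) synchronize group elements on grids. Bishop and Yu (2014) complete a low-rank covariance from overlapping blocks, under a rank condition on the overlaps. In each case the observation pattern is given, and the signal is assumed to be locally nondegenerate. We optimize the pattern, and we allow the PCs to vanish or lose rank on any part of the network.

We also borrow several ideas. Merging local PCAs along a tree is known for fully observed data (Iwen and Ong, 2016; Himpe et al., 2018). Our greedy partition follows the style of majorizing measure constructions (Talagrand, 2014). Shared random representatives are used for light reliable spanners by Filtser et al. (2024). Our main lower bound uses a slowly rotating field, as in the Mermin–Wagner argument of Abbe et al. (2018), together with information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

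## 3. Problem Formulation and Notation

We use the centered generative model of Pourkamali-Anaraki and Hughes (2014). The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf C+\nu\mathbf I)$, where $\mathbf C=\sum_{a=1}^d\sigma_a^2\mathbf v_a\mathbf v_a^T$ and the noise level $\nu>0$ is known.

Let $\mathcal C_d$ be the set of positive semidefinite matrices with rank at most $d$ and diagonal entries at most 1. Smooth PCs at constant signal-to-noise ratio fall in this class after a change of units, with $\operatorname{tr}\mathbf C$ of order $p$ and $\nu$ of order 1. We measure an orthonormal estimate $\widehat{\mathbf V}\in\mathbb R^{p\times d}$ by its unexplained variance per sensor,
$$\operatorname{err}(\widehat{\mathbf V})=\tfrac1p\operatorname{tr}\big((\mathbf I-\widehat{\mathbf V}\widehat{\mathbf V}^T)\mathbf C\big).$$

The $p$ sensors are the vertices of a connected graph with hop distance $\operatorname{dist}$. A *design* is a finite sequence of random matrices $\mathbf R_i\in\mathbb R^{p\times m}$, independent of the data. The estimator sees the $\mathbf R_i$ and the projections $\mathbf y_i=\mathbf R_i^T\mathbf x_i$.

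Let $J_i$ be the set of nonzero rows of $\mathbf R_i$. We require $|J_i|\le k$ for a fixed $k\ge2$, which is the very sparse regime. The entries of $\mathbf R_i$, and the values of $m$ and $n$, are unrestricted.

The readings used for one sample must be brought together. The *cost* of $\mathbf R_i$ is therefore the least number of links in a connected subgraph containing $J_i$. A design has *budget* $B$ if its expected total cost is at most $B$. Only this aggregation is charged, and not the later delivery of the finished $\mathbf y_i$ to the decoder.

We write $\mathcal E_{all}(B)$ for the infimum of $\sup_{\mathbf C\in\mathcal C_d}\mathbb E\operatorname{err}(\widehat{\mathbf V})$ over estimators and designs of budget $B$. We write $\mathcal E_{ind}(B)$ for the same quantity when the $\mathbf R_i$ must be independent, as they are in the original method. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $k$ and $\nu$, and we assume that $p$ exceeds such a constant.

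## 4. Our Contributions

Let $\mathcal B(j,r)=\{l:\operatorname{dist}(j,l)<r\}$ and $N(j,r)=|\mathcal B(j,r)|$. A *scale* is a power of two in $[1,p]$. For $q\in\{2,3\}$, define the *remoteness* of sensor $j$ by
$$\rho_j^{(q)}=\sum_{\text{scales }r}\left(\frac r{N(j,r)}\right)^{1/q}.\tag{4.1}$$
Connectivity gives $N(j,r)\ge r$ for $0<r\le p$, so $1\le\rho_j^{(q)}\le1+\log_2p$. Roughly, the remoteness counts the scales at which the network looks like a line from $j$.

For $B\ge p$, there is a unique $\lambda\ge1$ such that
$$B=\lambda^{q-1}W,\qquad\text{where }W=\sum_{j=1}^p\min(\rho^{(q)}_j,\lambda).\tag{4.2}$$
We set $\varepsilon_q(B)=W/(\lambda p)$. The truncation in Eq. 4.2 reflects that very remote sensors are best ignored.

Our estimator arranges the sensors in a binary tree of clusters. Each projection is a signed sum of at most two sensors from one cluster. Every cluster keeps a subspace of dimension at most $d$, which it finds by PCA within the direct sum of its children's subspaces. This has the following consequences:

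- With i.i.d. projections, the error is of order $\varepsilon_3(B)$. For $d\ge2$, no independent design does better on any network.
- If randomly chosen sensors are reused across samples, then $\varepsilon_2(B)$ takes over. For $d\ge 2$, the best error over all designs is small if and only if $\varepsilon_2(B)$ is small.
- Every eigenproblem has size at most $2d$. No eigengap is needed, either globally or within clusters.

## 5. Main Results

Throughout this section, the network is any connected graph and $B\ge p$.

### 5.1. Independent Projections

**Theorem 1.** *Let $d\ge1$ and $\varepsilon=\varepsilon_3(B)$. There is an i.i.d. design of budget $B$, with $m=1$, entries in $\{-1,0,1\}$, $|J_i|\le2$ and $n\le p/\varepsilon^2$, together with an estimator, such that $\mathbb E\operatorname{err}(\widehat{\mathbf V})\lesssim\varepsilon$ for all $\mathbf C\in\mathcal C_d$. Once the tree is built, the estimator uses $O(n+p\log p)$ operations and $O(n+p)$ memory.*

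The exponent $1/3$ has a simple source. A cluster $A$ that receives $n_A$ samples loses variance of order $|A|/\sqrt{n_A}$, and these losses add along the tree. The samples cost at most $n_A\operatorname{diam}(A)$. Balancing the two gives the sum of $|A|^{2/3}\operatorname{diam}(A)^{1/3}$ over the clusters.

**Theorem 2.** *If $d\ge2$, then $\mathcal E_{ind}(B)\asymp\varepsilon_3(B)$.*

Thus nothing is gained, beyond a constant factor, by using other entries, larger $m$, or unlimited computation. In the hard instances every sensor has the same variance. The signal is close to a common mode plus a second component that fluctuates slightly at many scales.

On the line, the difficulty is already present for one smooth PC, and it does not come from noise.

**Theorem 3.** *Let the network be a line, and allow any $\nu\ge0$. There is $c=c(k)>0$ with the following property. For every independent design of budget $B\le cp\log^3p$ and every estimator, there is $\mathbf C=\sigma^2\mathbf v\mathbf v^T\in\mathcal C_1$, with $\|\mathbf v\|_2=1$, $\|\mathbf v\|_\infty\le10/\sqrt p$ and $\sigma^2\ge p/96$, such that*
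$$\mathbb E\|\widehat{\mathbf V}^T\mathbf v\|_2^2\le14\sqrt d\,p^{-1/4}.$$

Below this budget, some smooth PC is therefore missed entirely.

### 5.2. Correlated Projections

**Theorem 4.** *If $d\ge2$, then*
$$\varepsilon_2(B)\lesssim\mathcal E_{all}(B)\lesssim\varepsilon_2(B)^{1/4}.$$
*The upper bound also holds for $d=1$. It is attained with $m=1$, $|J_i|\le2$ and $n\le p/\varepsilon_2(B)$.*

Here each cluster draws a few anchor sensors and reuses them in many samples. The anchors represent the full covariance of the cluster, including the part that earlier merges have lost. A direction in which much variance has been lost is then strongly represented, which limits further loss in that direction.

### 5.3. Memory, Communication and PC Accuracy Tradeoffs

Let $\bar\rho_q$ be the mean of $\rho_j^{(q)}$ over the sensors. Since $W\le p\bar\rho_q$, Eq. 4.2 gives
$$\varepsilon_3(B)\le\sqrt{p\bar\rho_3^{\,3}/B},\qquad\varepsilon_2(B)\le p\bar\rho_2^{\,2}/B.\tag{5.1}$$
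Each bound is an equality once $\lambda\ge\max_j\rho_j^{(q)}$. If all sensors have comparable remoteness, the bounds give the correct order whenever their right-hand sides are at most 1.

For such networks and $d\ge2$, a sufficiently small fixed error requires
$$B\asymp p\bar\rho_3^{\,3}\ \text{ for independent designs},\qquad B\asymp p\bar\rho_2^{\,2}\ \text{ for general designs}.\tag{5.2}$$

Memory does not have to be traded against communication. A design with $n$ samples costs at most $kn$ on the complete graph, where $\rho_j^{(3)}\asymp1$. By Theorem 2, an independent design on any network therefore needs $n\gtrsim p/\varepsilon^2$ to reach a small error $\varepsilon$. Theorem 1 matches this while also minimizing communication.

Finally, the error controls the canonical angles $\theta_a$ between the true and estimated PC subspaces. Since $\mathbf C\succeq\sigma_d^2\sum_a\mathbf v_a\mathbf v_a^T$, we have
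$$\sum_{a=1}^d\sin^2\theta_a\le\frac p{\sigma_d^2}\operatorname{err}(\widehat{\mathbf V}).$$

## 6. Results for Specific Networks

We now evaluate Eq. 5.2. The table lists the order of the budget needed for a small fixed error when $d\ge2$. For comparison, it also lists the cost of routing $p$ uniformly chosen pairs. The entries follow from the theorems, not from simulations.

| Network | Uniform pairs | Best independent design | Best design |
|---|---|---|---|
| Complete graph | $p$ | $p$ | $p$ |
| Complete binary tree | $p\log p$ | $p$ | $p$ |
| Square grid | $p^{3/2}$ | $p$ | $p$ |
| $w\times L$ grid, $w\le L$ | $pL$ | $p+L\log^3(L/w)$ | $p+L\log^2(L/w)$ |
| Line | $p^2$ | $p\log^3p$ | $p\log^2p$ |

For example, the $w\times L$ grid has $N(j,r)\asymp\min(r^2,wr,p)$. Hence $\rho_j^{(q)}\asymp1+w^{-1/q}\log(L/w)$. A corridor thus performs like a complete network once its width exceeds the cube of the logarithm of its aspect ratio.

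The binary tree shows that bottlenecks alone are harmless, since one of its links separates about half of the sensors from the rest. No network is worse in order than the line, because $\rho_j^{(q)}\le1+\log_2p$.

## 7. Conclusions

We have shown that ball growth determines the communication needed for PCA from very sparse projections. Linear cost survives on grids and binary trees, and the overhead is at most $O(\log^3p)$ on every network.

Our lower bounds concern designs that are chosen without seeing the data and that read a bounded number of entries per sample. For $d=1$, we have a matching lower bound only for independent designs on the line. For correlated designs, the exact dependence on a vanishing error remains open.

# Supplementary Material

In Sections A–C we fix $q$ and $B$, take $\lambda$ and $W$ from Eq. 4.2, and write $\rho_j=\rho_j^{(q)}$ and $\varepsilon=W/(\lambda p)$. Let $f(j,r)=(r/N(j,r))^{1/q}$. Note that $W\ge p$, and that $f(j,r)\le1$ for $0<r\le p$.

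## A. The Tree of Clusters

Let $S=\{j:\rho_j\le\lambda\}$. At most $W/\lambda=\varepsilon p$ sensors lie outside $S$. If $|S|\le1$, the upper bounds need no samples, so assume $|S|\ge2$. A *cluster* is an internal node of a tree, identified with its set of leaves.

**Lemma 5.** *There is a binary tree of depth $O(\log p)$ with leaf set $S$, and a number $r_A\ge(W/p)^q$ for each cluster $A$, such that $\operatorname{diam}(A)\le13r_A$ and*
$$\Gamma:=\sum_Ar_A^{1/q}|A|^{1-1/q}\lesssim W.$$

*Proof.* Put $\beta=1-1/q$. Let $r_1$ be the least power of two that is at least $2(W/p)^q$, and let $r_{t+1}=16r_t$. Let $T$ be the first index with $r_T\ge p$.

*Partitions.* Let $\mathcal P_0$ consist of the singletons of $S$, each being its own center. To form $\mathcal P_t$, choose the unused center $z$ of $\mathcal P_{t-1}$ with the largest $N(z,r_t)$. Unite all unused cells whose centers are within distance $6r_t$ of $z$, make $z$ the new center, and repeat.

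By induction, each cell of $\mathcal P_t$ lies within distance $6.5r_t\le r_{t+1}/2$ of its center. The balls $\mathcal B(z,3r_t)$ around these centers are disjoint, and $\mathcal P_T=\{S\}$.

*Binary merges.* Give a set of size $s$ the class $\lfloor\log_2s\rfloor$. Within each new cell, merge pairs of equal class while possible. Then merge the remaining sets one by one, in increasing order of size. Set $r_A=r_t$ for all clusters created in round $t$.

For equal classes, $(s+s')^\beta\le0.81(s^\beta+s'^\beta)$. Such a merge thus lowers the sum of $\beta$-th powers of the current sizes by at least $(s+s')^\beta/5$. In the second phase, each union is at most four times as large as the set just added. The clusters of round $t$ therefore satisfy $\sum|A|^\beta\le9\sum_{A\in\mathcal P_{t-1}}|A|^\beta$, and so
$$\Gamma\lesssim r_1^{1/q}p+\sum_{t=1}^{T-1}\sum_{A\in\mathcal P_t}r_t^{1/q}|A|^\beta.\tag{A.1}$$
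The first term is at most $2W$. In each round, the number of merges involving a given sensor is at most one plus the increase in the class of its cell. This gives the depth bound.

*Bounding the sum.* Let $A\in\mathcal P_t$ have center $z$, and write $r=r_t$ and $N=N(z,r)$. Then
$$r^{1/q}|A|^\beta\le|A|(r/N)^{1/q}+r^{1/q}N^\beta.\tag{A.2}$$
If $j\in A$ had center $z'$ in $\mathcal P_{t-1}$, then $N(j,r/2)\le N(z',r)\le N$. The first term of Eq. A.2 is thus at most $2\sum_{j\in A}f(j,r/2)$. Its total over all cells and rounds is at most $2\sum_{j\in S}\rho_j\le2W$.

For the second term, let $m_i=N(z,(3-2^{1-i})r)$ for $i\ge0$, and let
$$X_A=\sum_{i\ge0}2^{-i}\sum_{j\in\mathcal B(z,3r)}f(j,2^{-i}r).$$
Each of the $m_i$ sensors in the $i$-th ball has $N(j,2^{-i}r)\le m_{i+1}$. Hence $X_A\ge4^{-i}r^{1/q}m_im_{i+1}^{-1/q}$ for every $i$. Take the geometric mean of these inequalities with weights $\beta q^{-i}$, which sum to 1. The $m_i$ are bounded and the powers of $m_1,m_2,\dots$ cancel, leaving $X_A\ge\frac14r^{1/q}N^\beta$.

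It remains to sum the $X_A$. Let $D_j=\operatorname{dist}(j,S)$, and let $\rho_j'$ be the sum of $f(j,r)$ over scales $r\ge D_j/3$. Let $j_0\in S$ be nearest to $j$. For $r\ge2\max(D_j,1)$ we have $\mathcal B(j_0,r/2)\subseteq\mathcal B(j,r)$, so $f(j,r)\le2f(j_0,r/2)$. At most three other scales occur in $\rho'_j$. Thus $\rho_j'\le\min(\rho_j,2\lambda+3)\le5\min(\rho_j,\lambda)$.

The centers lie in $S$, and their balls are disjoint within each round. Shifting all radii down by $2^i$ adds at most $i$ terms, each at most 1. Therefore
$$\sum_{t<T}\sum_{A\in\mathcal P_t}X_A\le\sum_j\sum_{i\ge0}2^{-i}(\rho_j'+i)\lesssim W.\qquad\square$$

## B. Upper Bounds

Write $\mathbf C=\mathbf U\mathbf U^T$ with $\mathbf U\in\mathbb R^{p\times d}$. Its rows $\mathbf u_j$ have norm at most 1. Let $\mathbf U_A$ consist of the rows in $A$.

To *query* a pair $j\ne l$, project a fresh sample on $\xi\mathbf e_j+\xi'\mathbf e_l$, with independent uniform signs $\xi,\xi'$. Set $Y=\xi\xi'y^2/2$. To query $j=l$, project on $\mathbf e_j$ and set $Y=y^2-\nu$. In both cases the cost is $\operatorname{dist}(j,l)$, and
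$$\mathbb E[Y\mid j,l]=\mathbf u_j^T\mathbf u_l,\qquad\mathbb E[Y^2\mid j,l]\lesssim1.$$

Each node $A$ keeps a matrix $\mathbf Q_A$ with at most $d$ orthonormal columns in $\mathbb R^A$. At a leaf, $\mathbf Q_A=(1)$.

For a cluster $A$ with children $A'$ and $A''$, let $\mathbf Q=\operatorname{diag}(\mathbf Q_{A'},\mathbf Q_{A''})$ and $\mathbf F=\mathbf Q^T\mathbf U_A$. The rows $\mathbf g_j$ of $\mathbf Q$ satisfy $\sum_{j\in A}\|\mathbf g_j\|^2\le2d$. We choose an orthogonal projector $\boldsymbol\Pi$ of rank $d$ as described below, or $\boldsymbol\Pi=\mathbf I$ if $\mathbf Q$ has at most $d$ columns. We then define $\mathbf Q_A$ by $\mathbf Q_A\mathbf Q_A^T=\mathbf Q\boldsymbol\Pi\mathbf Q^T$. If $A$ receives no samples, the rank-$d$ projector is arbitrary.

The output $\widehat{\mathbf V}$ is $\mathbf Q_S$, padded with zeros and completed to $d$ columns if necessary. Define
$$\mathbf L_A=\mathbf U_A^T(\mathbf I-\mathbf Q_A\mathbf Q_A^T)\mathbf U_A,\qquad\boldsymbol\Delta_A=\mathbf F^T(\mathbf I-\boldsymbol\Pi)\mathbf F.$$
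Both are positive semidefinite, $\operatorname{tr}\boldsymbol\Delta_A\le|A|$, and $\mathbf L_A$ vanishes at the leaves. Moreover,
$$\mathbf L_A=\mathbf L_{A'}+\mathbf L_{A''}+\boldsymbol\Delta_A,\qquad\operatorname{err}(\widehat{\mathbf V})\le\varepsilon+\tfrac1p\operatorname{tr}\mathbf L_S.\tag{B.1}$$

### B.1. Proof of Theorem 1

Take $q=3$ and $n_A=c\lambda^2(|A|/r_A)^{2/3}$. Use $n=\lfloor\sum_An_A\rfloor$ i.i.d. queries. Each selects a cluster $A$ with probability proportional to $n_A$, and then selects $j$ and $l$ independently and uniformly from $A$.

The expected cost is at most $13\sum_An_Ar_A=13c\lambda^2\Gamma$. By Lemma 5, this is at most $B$ for a small absolute constant $c$. Since $r_A\ge(W/p)^3$, we also have $n\le B(p/W)^3=p/\varepsilon^2$.

Condition on the assignment of samples to clusters, and let $N_A$ be the number assigned to $A$. These samples are independent of $\mathbf Q$. Let $\widehat{\mathbf G}$ be their average of
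$$\tfrac12|A|^2\,Y\,(\mathbf g_j\mathbf g_l^T+\mathbf g_l\mathbf g_j^T),$$
and let $\boldsymbol\Pi$ project onto its top $d$ eigenvectors. Given $\mathbf Q$, the mean of $\widehat{\mathbf G}$ is $\mathbf G=\mathbf F\mathbf F^T$, and
$$\mathbb E\|\widehat{\mathbf G}-\mathbf G\|_F^2\lesssim\frac{|A|^4}{N_A}\Big(\frac{2d}{|A|}\Big)^2\lesssim\frac{|A|^2}{N_A}.$$

Let $\boldsymbol\Pi_*$ be a projector of the same rank whose range contains that of $\mathbf G$. The choice of $\boldsymbol\Pi$ gives
$$\operatorname{tr}\boldsymbol\Delta_A=\langle\boldsymbol\Pi_*-\boldsymbol\Pi,\mathbf G\rangle\le\langle\boldsymbol\Pi_*-\boldsymbol\Pi,\mathbf G-\widehat{\mathbf G}\rangle\le\sqrt{2d}\,\|\widehat{\mathbf G}-\mathbf G\|_F.$$
The conditional mean of $\operatorname{tr}\boldsymbol\Delta_A$ is thus $\lesssim|A|/\sqrt{N_A+1}$, and this also holds when $N_A=0$. Since $N_A$ is binomial and $n+1\ge\sum_An_A$, we have $\mathbb E(N_A+1)^{-1}\le1/n_A$. By Eq. B.1,
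$$\mathbb E\operatorname{tr}\mathbf L_S\lesssim\sum_A|A|/\sqrt{n_A}\lesssim\Gamma/\lambda\lesssim\varepsilon p.$$

Each merge takes $O(N_A+|A|)$ operations, after which the children's bases can be discarded. The depth bound gives the stated time and memory. $\square$

### B.2. Proof of the Upper Bound in Theorem 4

Take $q=2$, $\zeta=\varepsilon^{1/4}$, $s=\lceil16/\zeta^2\rceil$ and $n_A=c\lambda s^{-1}(|A|/r_A)^{1/2}$.

For each integer $b$ with $0\le b\le\log_2n_A$, cluster $A$ draws a batch of $s$ independent uniform anchors from $A$. Each anchor $l$ of batch $b$ is queried $\lceil2^{-b}n_A\rceil$ times, with independent uniform partners $j\in A$. This uses at most $4sn_A$ samples. For small $c$, the total cost is at most $52c\lambda\Gamma\le B$, and $n\le B(p/W)^2=p/\varepsilon$.

For an anchor $l$ of batch $b$, the average of $|A|Y\mathbf g_j$ estimates $\mathbf F\mathbf u_l$ with mean squared error $\lesssim2^b|A|/n_A$. Multiply this estimate by $2^{-b}/\sqrt s$, and use all such vectors as the columns of $\widehat{\mathbf Z}$. Let $\mathbf Z$ be the mean of $\widehat{\mathbf Z}$ given $\mathbf Q$ and the anchors. It has rank at most $d$, and
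$$\mathbb E\big[\|\widehat{\mathbf Z}-\mathbf Z\|_F^2\bigm|\mathbf Q,\text{anchors}\big]\lesssim|A|/n_A.$$
Let $\boldsymbol\Pi$ project onto the top $d$ left singular vectors of $\widehat{\mathbf Z}$. Then $\|(\mathbf I-\boldsymbol\Pi)\widehat{\mathbf Z}\|_F\le\|\widehat{\mathbf Z}-\mathbf Z\|_F$, so $\|(\mathbf I-\boldsymbol\Pi)\mathbf Z\|_F\le2\|\widehat{\mathbf Z}-\mathbf Z\|_F$.

Let $\boldsymbol\Sigma_A=\mathbf U_A^T\mathbf U_A/|A|$, and let $\boldsymbol\Sigma^{(b)}$ be the average of $\mathbf u_l\mathbf u_l^T$ over batch $b$. Call the batch *good* if $\|\boldsymbol\Sigma^{(b)}-\boldsymbol\Sigma_A\|_F\le\zeta$. By Chebyshev's inequality, each batch is independently good with probability at least $15/16$.

We have $\|(\mathbf I-\boldsymbol\Pi)\mathbf Z\|_F^2=\sum_b4^{-b}\langle\boldsymbol\Delta_A,\boldsymbol\Sigma^{(b)}\rangle$. A good batch $b$ therefore gives
$$\langle\boldsymbol\Delta_A,\boldsymbol\Sigma_A\rangle\le\zeta\operatorname{tr}\boldsymbol\Delta_A+4^{b+1}\|\widehat{\mathbf Z}-\mathbf Z\|_F^2.$$
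The first good batch is $b$ with probability at most $16^{-b}$. With probability at most $1/n_A$ there is no good batch, and we then use $\langle\boldsymbol\Delta_A,\boldsymbol\Sigma_A\rangle\le|A|$. Hence
$$\mathbb E\langle\boldsymbol\Delta_A,\boldsymbol\Sigma_A\rangle\lesssim\zeta\,\mathbb E\operatorname{tr}\boldsymbol\Delta_A+|A|/n_A.\tag{B.2}$$

By Eq. B.1, $\|\mathbf L_A\|_F^2\le\|\mathbf L_{A'}+\mathbf L_{A''}\|_F^2+2\langle\boldsymbol\Delta_A,\mathbf L_A\rangle$. Using Cauchy–Schwarz and $\mathbf L_A\preceq|A|\boldsymbol\Sigma_A$, we obtain
$$\frac{\|\mathbf L_A\|_F^2}{|A|}\le\frac{\|\mathbf L_{A'}\|_F^2}{|A'|}+\frac{\|\mathbf L_{A''}\|_F^2}{|A''|}+2\langle\boldsymbol\Delta_A,\boldsymbol\Sigma_A\rangle.$$
Sum this over the tree, and set $x=\mathbb E\operatorname{tr}\mathbf L_S/p$. Since $(\operatorname{tr}\mathbf L_S)^2\le d\|\mathbf L_S\|_F^2$, Eq. B.2 yields
$$x^2\lesssim\zeta x+\frac1p\sum_A\frac{|A|}{n_A}\lesssim\zeta x+s\varepsilon\lesssim\zeta x+\zeta^2.$$
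Thus $x\lesssim\zeta$, and Eq. B.1 completes the proof. $\square$

## C. Lower Bounds in Theorems 2 and 4

We use the following published result.

**Lemma 6** (Abbe and Boix-Adserà, 2020). *Place independent uniform signs $s_v$ on the vertices of a finite graph. For each edge $e=\{v,v'\}$, observe $Y_e$. Assume that the $Y_e$ are independent given the signs, that the law of $Y_e$ depends only on $s_vs_{v'}$, and that a measurable involution exchanges its two possible laws. Let $\chi_e=\mathbb E\big(\mathbb E[s_vs_{v'}\mid Y_e]^2\big)$. Then, for any vertices $a$ and $a'$, the quantity $\mathbb E\big(\mathbb E[s_as_{a'}\mid(Y_e)_e]^2\big)$ is at most the probability that $a$ and $a'$ are connected when each edge is kept independently with probability $\chi_e$.*

Fix a design of budget $B$ and an estimator. If $q=3$, assume that the design is independent. We show that $\mathbb E\operatorname{err}\gtrsim\varepsilon$ under a prior on $\mathcal C_2$.

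### C.1. Bump Functions

Define $c_1$ by $640c_1^{1/3}=1/(16d)$, and assume $p\ge1/c_1$. We construct functions $\psi_\alpha$ on the sensors, each with a center $z_\alpha$ and a scale $r_\alpha$.

At scale 1, take the indicator of every sensor. At a scale $2\le r\le c_1p$, call $z$ *eligible* if
$$N(z,8r)\le64N(z,r)\qquad\text{and}\qquad\sum_{\text{scales }r'\ge r}f(z,r')\le\lambda.\tag{C.1}$$
Choose a maximal set of eligible centers at mutual distances at least $4r$. For each such center $z$, take
$$\psi(j)=\min\{1,\max\{0,2-\operatorname{dist}(j,z)/r\}\}.$$

Bumps of equal scale have disjoint supports, and $\psi_\alpha$ is $1/r_\alpha$-Lipschitz. With $N_\alpha=N(z_\alpha,r_\alpha)$, we have $N_\alpha\le\|\psi_\alpha\|^2\le64N_\alpha$. Put
$$a_\alpha=f(z_\alpha,r_\alpha),\qquad b_\alpha=N_\alpha a_\alpha=r_\alpha/a_\alpha^{q-1}.$$

**Lemma 7.** *For each $j$, $\sum_{\alpha:\psi_\alpha(j)>0}a_\alpha\le9\lambda$. Moreover, $\sum_\alpha b_\alpha\ge p$ and $\sum_\alpha b_\alpha\gtrsim W$.*

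*Proof.* Among the bumps of scale at least 2 that are positive at $j$, let $z$ be the center of the smallest. Every such bump $\alpha$ satisfies $\mathcal B(z,r_\alpha)\subseteq\mathcal B(z_\alpha,8r_\alpha)$, so $a_\alpha\le8f(z,r_\alpha)$. By Eq. C.1, these bumps contribute at most $8\lambda$. Scale 1 contributes 1, which proves the first claim.

Scale 1 alone gives $\sum_\alpha b_\alpha\ge p$.

For the last claim, let $I_j$ be the set of scales in $[2,c_1p]$ at which $j$ satisfies the second condition in Eq. C.1. These scales are consecutive. Since $f\le1$,
$$F_j:=\sum_{r\in I_j}f(j,r)\ge\min(\rho_j,\lambda)-3-\log_2(1/c_1),\qquad\sum_{r\in I_j}f(j,8r)\ge F_j-3.$$
If $j$ is not eligible at some $r\in I_j$, then $f(j,8r)\le f(j,r)/2$. The sum of $f(j,8r)$ over the scales at which $j$ is eligible is therefore at least $F_j/2-3$.

If $j$ is eligible at scale $r$, maximality gives a bump $\alpha$ of that scale with $\operatorname{dist}(j,z_\alpha)<4r$. Then $N(j,8r)\ge N_\alpha$, so $f(j,8r)\le3a_\alpha$. Each bump serves at most $64N_\alpha$ sensors in this way. Hence $192\sum_\alpha b_\alpha\ge\sum_j(F_j/2-3)$. It follows that $W\lesssim p+\sum_\alpha b_\alpha\lesssim\sum_\alpha b_\alpha$. $\square$

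### C.2. The Prior

Let $\eta=c_2/\lambda$, where $c_2$ is a small constant chosen below, and let $\delta_\alpha=\sqrt{\eta a_\alpha}$. Our covariances will have unit diagonal, so samples with $|J_i|\le1$ are uninformative and are ignored.

For the other samples, let $D_i=\operatorname{diam}(J_i)$, which is at most the cost of $\mathbf R_i$. Write $\alpha\sim i$ if the support of $\psi_\alpha$ meets $J_i$. This holds for at most $k$ bumps of each scale. For $\alpha\sim i$, define
$$\pi_{i\alpha}=\frac1{13k}\min\Big(\frac{D_i}{r_\alpha},\frac{r_\alpha}{D_i}\Big)^{1/4},\qquad t_{i\alpha}=\frac{\delta_\alpha^2\min(1,D_i/r_\alpha)^2}{\pi_{i\alpha}}.$$
Set $t_{i\alpha}=0$ otherwise. Summing a geometric series gives $\sum_{\alpha\sim i}\pi_{i\alpha}\le1$.

Define the *load* of a bump by
$$\Lambda_\alpha=\sum_i\mathbb E\big[\mathbf 1_{\alpha\sim i}\,\pi_{i\alpha}(t_{i\alpha}/\pi_{i\alpha})^{q-1}\big].$$
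Since $b_\alpha\delta_\alpha^{2(q-1)}=\eta^{q-1}r_\alpha$, for either value of $q$ we have
$$b_\alpha\pi_{i\alpha}(t_{i\alpha}/\pi_{i\alpha})^{q-1}\le\eta^{q-1}r_\alpha\min(1,D_i/r_\alpha)^2\pi_{i\alpha}^{-3}=(13k)^4\eta^{q-1}D_i\pi_{i\alpha}.$$
Therefore
$$\sum_\alpha b_\alpha\Lambda_\alpha\le(13k)^4\eta^{q-1}B=(13k)^4c_2^{q-1}W.\tag{C.2}$$

Put $c_*=8k^2(1+1/\nu)^2$, and call $\alpha$ *active* if $\Lambda_\alpha\le1/(16dc_*)$. By Lemma 7 and Eq. C.2, we can fix $c_2\le1/20$ so that the active bumps carry at least half of $\sum_\alpha b_\alpha$. The active set depends only on the law of the design. From now on, we use only active bumps.

With independent uniform signs $\omega_\alpha$, define
$$\boldsymbol\phi=\sum_\alpha\omega_\alpha\delta_\alpha\psi_\alpha,\qquad C_{jl}=\cos(\phi_j-\phi_l).$$
Then $\mathbf C=(\cos\boldsymbol\phi)(\cos\boldsymbol\phi)^T+(\sin\boldsymbol\phi)(\sin\boldsymbol\phi)^T\in\mathcal C_2$.

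Let $e_\alpha=\delta_\alpha^2\|\psi_\alpha\|^2$, which lies in $[\eta b_\alpha,64\eta b_\alpha]$. Let $H=\sum_\alpha e_\alpha=\mathbb E\|\boldsymbol\phi\|^2$. By Lemma 7,
$$H\ge\eta p/2,\qquad H\gtrsim\varepsilon p,\qquad\mathbb E\phi_j^2\le9c_2.\tag{C.3}$$

### C.3. A More Informative Experiment

A standard complex Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts. For each sample $i$, fix a sensor $o\in J_i$, and draw a hidden uniform sign $\tau_i$ and a standard complex Gaussian $Z_i$.

For each $j\in J_i$, start a chain at $Z_i$. For each $\alpha\sim i$ in turn, move from the current state $X$ to
$$X'=e^{\mathrm i\tau_i\omega_\alpha\theta}X+\sqrt{\nu\pi_{i\alpha}}\,G,\qquad\theta=\delta_\alpha(\psi_\alpha(j)-\psi_\alpha(o)),$$
where $G$ is a fresh standard complex Gaussian. Let $\mathcal F$ be generated by the design and all states of all chains.

By rotation invariance, the last state of the chain for $j$ is $e^{\mathrm i\tau_i(\phi_j-\phi_o)}Z_i$ plus independent complex Gaussian noise. This noise has variance at most $\nu$ per component. Take real parts, and add noise to raise that variance to $\nu$. For either value of $\tau_i$, the resulting vector has covariance $\mathbf C+\nu\mathbf I$ on $J_i$. The actual data can thus be simulated from $\mathcal F$, and it suffices to treat randomized estimators based on $\mathcal F$.

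For one step, put $\Theta=\arg(X'/X)$ and $\kappa=|X||X'|/(\nu\pi_{i\alpha})$. In polar coordinates, the transition density is a function of $|X|$ and $|X'|$ times
$$\exp\big(\kappa\cos(\Theta-\tau_i\omega_\alpha\theta)\big).$$
Its integral over $\Theta$ does not involve the signs. Hence the design, the $Z_i$ and all moduli are jointly independent of $(\omega,\tau)$. Given them and the signs, the angles are independent.

Conditionally on the design, the $Z_i$ and the moduli, Lemma 6 therefore applies. The graph is bipartite, with bumps on one side and samples on the other. The observation on edge $\{i,\alpha\}$ consists of its at most $k$ angles, and the involution negates them.

From this edge alone, the posterior mean of $s=\tau_i\omega_\alpha$ is $\tanh\ell$, where $\ell=\sum_{j\in J_i}\kappa_j\sin\theta_j\sin\Theta_j$. Thus
$$\chi_{i\alpha}=\mathbb E\tanh^2\ell\le\mathbb E[\ell\tanh\ell]=\mathbb E[s\ell]=\sum_j\kappa_j\sin^2\theta_j\,\mathbb E\cos(\Theta_j-s\theta_j).$$
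Since $\theta_j^2\le\pi_{i\alpha}t_{i\alpha}$, this is at most $\nu^{-1}t_{i\alpha}\sum_j|X_j||X_j'|$. Every state satisfies $\mathbb E|X|^4\le8(1+\nu)^2$, so Hölder's inequality gives
$$\mathbb E[\chi_{i\alpha}\mid J_i]\le\sqrt{c_*}\,t_{i\alpha},\qquad\mathbb E[\chi_{i\alpha}\chi_{i\beta}\mid J_i]\le c_*t_{i\alpha}t_{i\beta}.\tag{C.4}$$

### C.4. Posterior Correlations

For $\alpha\ne\beta$, let $m_{\alpha\beta}=\mathbb E[\omega_\alpha\omega_\beta\mid\mathcal F]$. Let $\mathbf M_0=\sum_\alpha\delta_\alpha^2\psi_\alpha\psi_\alpha^T$. Supports are disjoint within each scale, and $b_\alpha\le p(r_\alpha/p)^{1/3}$. Hence
$$\max_\alpha e_\alpha\le\|\mathbf M_0\|_2\le64\eta p\sum_{\text{scales }r\le c_1p}(r/p)^{1/3}\le320c_1^{1/3}\eta p\le\frac H{16d}.\tag{C.5}$$
We claim that
$$\sum_{\alpha\ne\beta}e_\alpha e_\beta\,\mathbb Em_{\alpha\beta}^2\le\frac{H^2}{16d}.\tag{C.6}$$

Suppose first that $q=2$. A connection from $\alpha$ to $\beta$ requires an open edge at $\alpha$. Lemma 6 and Eq. C.4 give $\mathbb Em_{\alpha\beta}^2\le\sqrt{c_*}\,\Lambda_\alpha\le1/(16d)$, which proves the claim.

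Now suppose that $q=3$, and put $K_{\alpha\beta}=c_*\sum_i\mathbb E[t_{i\alpha}t_{i\beta}]$. By Cauchy–Schwarz and $\sum_{\alpha\sim i}\pi_{i\alpha}\le1$,
$$\mathbf x^T\mathbf K\mathbf x=c_*\sum_i\mathbb E\Big(\sum_\alpha t_{i\alpha}x_\alpha\Big)^2\le c_*\sum_\alpha\Lambda_\alpha x_\alpha^2\le\tfrac12\|\mathbf x\|^2.$$
Thus $\|\mathbf K\|_2\le1/2$. A self-avoiding path from $\alpha$ to $\beta$ passes through distinct samples, and these are independent. Lemma 6, a union bound over paths, and Eq. C.4 give $\mathbb Em_{\alpha\beta}^2\le\sum_{L\ge1}(\mathbf K^L)_{\alpha\beta}$. The left side of Eq. C.6 is then at most $\sum_\alpha e_\alpha^2$, and Eq. C.5 proves the claim.

### C.5. Unexplained Variance

Negating $\omega_\alpha$ and all angles attached to $\alpha$ preserves the joint law. This changes the sign of $m_{\beta\beta'}$ exactly when $\alpha\in\{\beta,\beta'\}$. The variables $m_{\alpha\beta}$ for distinct unordered pairs are therefore orthogonal.

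Write $\mathbb E[\boldsymbol\phi\boldsymbol\phi^T\mid\mathcal F]=\mathbf M_0+\mathbf M_1$. Orthogonality and Eq. C.6 give
$$\mathbb E\|\mathbf M_1\|_F^2\le2\sum_{\alpha\ne\beta}e_\alpha e_\beta\,\mathbb Em_{\alpha\beta}^2\le\frac{H^2}{8d}.$$
With $\mathbf P=\widehat{\mathbf V}\widehat{\mathbf V}^T$, it follows that
$$\mathbb E\|\mathbf P\boldsymbol\phi\|^2\le d\|\mathbf M_0\|_2+\sqrt{d\,\mathbb E\|\mathbf M_1\|_F^2}\le H/2.$$

Since $\phi_j$ is a Rademacher sum, $\mathbb E\phi_j^6\le15(\mathbb E\phi_j^2)^3$. By Eq. C.3 and $c_2\le1/20$,
$$\mathbb E\|\boldsymbol\phi-\sin\boldsymbol\phi\|^2\le\tfrac{15}{36}(9c_2)^2H\le H/8.$$
Finally,
$$p\,\mathbb E\operatorname{err}\ge\mathbb E\|(\mathbf I-\mathbf P)\sin\boldsymbol\phi\|^2\ge\tfrac12\mathbb E\|(\mathbf I-\mathbf P)\boldsymbol\phi\|^2-\mathbb E\|\boldsymbol\phi-\sin\boldsymbol\phi\|^2\ge H/8\gtrsim\varepsilon p.$$
This proves both lower bounds. Together with Section B, it proves Theorems 2 and 4. $\square$

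## D. Proof of Theorem 3

We place independent signs on intervals of many lengths, arranged so that the design rarely links them. Let
$$T=\lfloor\tfrac1{32}\log_2p\rfloor,\qquad M=8T,\qquad s_t=2^{16t},\qquad r_t=Ms_t\qquad(1\le t\le T).$$
Then $s_t\le\sqrt p$. It suffices to treat $B\le pT^3/(2k^2)$.

*Random intervals.* For each $t$, cut the line into blocks of length $r_t$, and use every other full block. For large $p$, at least $p/(3r_t)$ blocks are used. Divide each into $M$ slots of length $s_t$, and choose one slot uniformly. All choices are independent. We call the chosen slots intervals of generation $t$.

Discard an interval of generation $u$ if, for some $t>u$, its distance to a chosen interval of generation $t$ is less than
$$x_{tu}=r_t^{3/4}r_u^{1/4}=16^{-(t-u)}r_t.$$
At most $3x_{tu}/s_t+2$ slots of generation $t$ are this close. The probability of being discarded is thus at most $\sum_{t>u}(3\cdot16^{-(t-u)}+2/M)<1/2$.

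Write $r_\alpha=r_t$ and $s_\alpha=s_t$ for a surviving interval $I_\alpha$ of generation $t$. Then $\mathbb E\sum_\alpha r_\alpha\ge pT/6$. Any two survivors of generations $t\ge u$ are at distance at least $x_{tu}$.

*Links between intervals.* For $\alpha\ne\beta$, let $K_{\alpha\beta}$ be the expected number of sets $J_i$ that meet both $I_\alpha$ and $I_\beta$. Set $K_{\alpha\alpha}=0$.

Fix two sensors at distance $D$. They lie in distinct chosen intervals of prescribed generations with probability at most $M^{-2}$. Since $\sqrt{r_tr_u}=16^{-(t-u)}x_{tu}$, summing geometric series gives
$$2\sum_{t\ge u:\ x_{tu}\le D}\sqrt{r_tr_u}\le3D.$$
Summing over the pairs in each $J_i$, we obtain $\mathbb E\sum_{\alpha,\beta}K_{\alpha\beta}\sqrt{r_\alpha r_\beta}\le3k^2B/M^2$. We may therefore fix the intervals so that
$$\sum_\alpha r_\alpha-2\sum_{\alpha,\beta}K_{\alpha\beta}\sqrt{r_\alpha r_\beta}\ge pT/12.$$

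Delete every $\alpha$ with $\sum_\beta K_{\alpha\beta}\sqrt{r_\beta}>\frac12\sqrt{r_\alpha}$. The remaining intervals satisfy $\sum_\alpha r_\alpha\ge pT/12$, so their total length is $H\ge p/96$. On them, the Schur test gives $\|\mathbf K\|_2\le1/2$.

*The PC.* With independent uniform signs $\omega_\alpha$, let $\mathbf u=\sum_\alpha\omega_\alpha\mathbf 1_{I_\alpha}$ and $\mathbf C=\mathbf u\mathbf u^T$. Then $\sigma^2=H$, and $\mathbf v=\mathbf u/\sqrt H$ satisfies $\|\mathbf v\|_\infty\le10/\sqrt p$.

Link two intervals if some $J_i$ meets both. A shortest chain of links uses distinct, and hence independent, samples. The probability that $\alpha$ and $\beta$ are connected is therefore at most $\sum_{L\ge0}(\mathbf K^L)_{\alpha\beta}$.

Flipping all signs in one connected component does not change the law of the observed entries. Reveal the relative signs within each component to the estimator. The overall signs of the components remain independent and uniform. The posterior mean $\mathbf M$ of $\mathbf u\mathbf u^T$ thus satisfies
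$$\mathbb E\|\mathbf M\|_F^2=\sum_{\alpha,\beta}s_\alpha s_\beta\,\mathbb P(\alpha\text{ is connected to }\beta)\le2\sum_\alpha s_\alpha^2\le2\sqrt p\,H.$$
Averaging over the signs, we conclude that
$$\mathbb E\|\widehat{\mathbf V}^T\mathbf v\|^2\le\frac{\sqrt{2d\sqrt p\,H}}H\le14\sqrt d\,p^{-1/4}.$$
Some fixed choice of signs satisfies the same bound. $\square$
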